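# Worst-Case Efficiency of Two-Sample Tests Based on Coordinatewise Ranks

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a univariate location shift, rank tests lose little or nothing against the $t$ test. We study what coordinatewise ranks lose against Hotelling's test in dimension $p\ge2$. The criterion is worst-case Pitman efficiency over smooth distributions with finite variances and Fisher information, with the sample sizes diverging for each $p$. No test based on these ranks has a positive efficiency bound over all copulas, even when $p=2$ and the copula is Gaussian and known. Over Gaussian copulas whose correlation matrix has smallest eigenvalue at least $\lambda\in(0,1/2]$, the best possible bound has order $\{\log p+(\lambda^{-1}\log p)^{1/2}\}^{-1/2}$, provided that $\lambda\ge p^{-1/6}$ or $p$ is bounded. Otherwise, we determine it within a factor of order $(\log p)^{1/4}$. This order is attained by a test that knows neither the correlation matrix nor the marginals. On the same class, the classical multivariate rank tests guarantee only $O(\lambda/p)$, and the sum of marginal Cramér–von Mises statistics only $O(\lambda/p^{1/2})$. For arbitrary copulas, under an analogous eigenvalue condition and a kurtosis bound, a second test loses at most a power of $\log p$.

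*Key words and phrases:* Chernoff–Savage theorem, copula, Cramér–von Mises test, Hodges–Lehmann bound, Pitman efficiency, two-sample test.

## 1. Introduction

Let $\mathbf x_1,\dots,\mathbf x_m$ and $\mathbf y_1,\dots,\mathbf y_n$ be independent samples from distributions $F$ and $G$ on $\mathbb R^p$, and consider
$$H_0:F=G\quad\text{versus}\quad H_1:F\ne G. \tag{1.1}$$
A simple way to avoid moment conditions is to replace each entry by its rank within its own coordinate. We call any test that depends on the data only through these ranks a *rank test*. Qiu, Xu and Zhu (2021) built a high-dimensional test on the sum of the $p$ marginal Cramér–von Mises distances, whose empirical version is such a function of the ranks. Their simulations show good power against location shifts. This raises the question of how much power coordinatewise ranking must give up, and whether the loss grows with the dimension.

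For $p=1$ the answer is classical. The Pitman efficiency relative to the $t$ test is at least $0.864$ for the Wilcoxon test (Hodges and Lehmann (1956)), and at least one for the normal scores test (Chernoff and Savage (1958)). These bounds carry over to independent coordinates; see also Lung-Yut-Fong, Lévy-Leduc and Cappé (2011). Under dependence, Bickel (1965) showed that the coordinatewise sign and Wilcoxon procedures can have efficiency arbitrarily close to zero. Bhattacharyya (1967) studied the normal scores test, and Puri and Sen (1971) developed the theory for general scores. Positive multivariate bounds were later obtained by changing the notion of rank. Hallin and Paindaveine (2002) used pseudo-Mahalanobis ranks for elliptical laws, and Deb, Bhattacharya and Sen (2021) used optimal transport ranks for elliptical and independent component laws.

The negative results above concern particular statistics. They leave open whether a better use of coordinatewise ranks, possibly adapted to the copula, restores the univariate bounds. We are not aware of an earlier efficiency bound that covers all rank tests.

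We show that the univariate bounds cannot be restored, and we find what replaces them. Suppose that $F$ has a Gaussian copula with correlation matrix $R\succeq\lambda I$, where $0<\lambda\le1/2$, and that its marginals are smooth but otherwise unknown. Put
$$M=M(p,\lambda)=\log p+(\lambda^{-1}\log p)^{1/2}. \tag{1.2}$$
We construct a rank test whose efficiency relative to Hotelling's test is at least a constant times $M^{-1/2}$. If $\lambda\ge p^{-1/6}$ or $p$ is bounded, no rank test improves on this order, even with knowledge of $R$. Thus the worst-case inflation of the sample size has order $\lambda^{-1/4}$ in fixed dimension, and order $(\log p)^{1/2}$ for fixed $\lambda$. For the tests of Puri and Sen it is at least of order $p/\lambda$.

The reason for the loss is as follows. On the scale of the ranks, a shift moves each observation at a speed proportional to the marginal density. A linear rank statistic measures an arithmetic mean of this speed, whereas the shift is tied to its harmonic mean. Fine ripples in a density separate the two means, and dependence magnifies the difference. An efficient rank test must therefore compare whole marginal distribution functions, even when only location is of interest. Our statistic does this, in the spirit of Qiu, Xu and Zhu (2021), but whitens the marginal differences at several resolutions.

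Section 2 gives the tests and the main results. Section 3 compares them with existing tests, and Section 4 concludes. All proofs are in the Supplementary Material that follows.

## 2. The Test Procedure

### 2.1. Notation and the efficiency criterion

Write $N=m+n$ and $\nu=mn/N$. The dimension $p\ge2$ is arbitrary, and is held fixed as $N\to\infty$. We assume the following throughout.

(C1) $m/N$ converges to a limit in $(0,1)$.

(C2) $F$ and its marginals $F_k$ have positive, continuously differentiable densities. The covariance matrix $\Sigma$ of $F$ is finite, and its density $f$ satisfies $\int|\nabla f|^2/f<\infty$.

We consider the local alternatives
$$G=F(\cdot-\theta/\sqrt\nu),\qquad \Delta=\theta^{\rm T}\Sigma^{-1}\theta .$$
Fix $0<\alpha<\beta<1$. Hotelling's statistic converges to a $\chi^2_p$ variable with noncentrality $\Delta$. Let $\Delta_p$ be the noncentrality at which the level $\alpha$ chi-square test has power $\beta$. The normal approximation to $\chi_p^2$ gives $\Delta_p\asymp p^{1/2}$.

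For a sequence of tests $\mathcal T$ and a class $\mathcal F$ of distributions, let $\Delta(\mathcal T,\mathcal F)$ be the infimum of all $D$ with the following property: the lower limit of the power is at least $\beta$ whenever $F\in\mathcal F$ and $\Delta\ge D$. The worst-case Pitman efficiency is
$$\operatorname{eff}(\mathcal T,\mathcal F)=\Delta_p/\Delta(\mathcal T,\mathcal F).$$
Its reciprocal is the factor by which $\mathcal T$ must enlarge the samples to match Hotelling's test throughout $\mathcal F$.

Let $\mathcal G_R$ consist of the distributions that satisfy (C2) and have the Gaussian copula with nonsingular correlation matrix $R$. For these, $x_k=q_k(z_k)$, where $z\sim N(0,R)$ and $q_k=F_k^{-1}\circ\Phi$. We write $\Omega=R^{-1}$, $\phi=\Phi'$, and $H_j$ for the orthonormal Hermite polynomials. The Frobenius norm is $\|\cdot\|_F$. Positive constants $c$ and $C$, and those implicit in $\asymp$, depend at most on $\alpha$ and $\beta$.

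### 2.2. The test statistic

A *field* is a map $u(z)=(u_1(z_1),\dots,u_p(z_p))^{\rm T}$ with $E(u_k^2+u_k'^2)<\infty$ for all $k$. Define
$$\delta(u)=u^{\rm T}\Omega z-\sum_k u_k'(z_k).$$
Gaussian integration by parts gives the inner product
$$\langle u,\tilde u\rangle=E\{\delta(u)\delta(\tilde u)\}=E(u^{\rm T}\Omega\tilde u)+\sum_kE(u_k'\tilde u_k'), \tag{2.1}$$
whose norm we denote by $\|u\|$. The variables $\delta(u)$ are the scores for the marginals in the Gaussian copula model; see Klaassen and Wellner (1997) and Segers, van den Akker and Werker (2014). In particular, the score of the shift is $\delta(v)$, where
$$v_k=\theta_k/q_k' .$$
Note that $\phi(t)v_k(t)$ is the limit of $\sqrt\nu\,(F_k-G_k)$ at the point $q_k(t)$.

Set aside the first $\lfloor m^{1/2}\rfloor$ of the $\mathbf x_i$ as a pilot sample, and call the remaining observations the main sample. Within each of these two sets, compute coordinatewise ranks and divide them by the size of the set plus one. Applying $\Phi^{-1}$ gives normal scores $\hat z_i$. For quantities $a_i$ attached to the main sample, define the contrast
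$$\mathcal C(a)=\sqrt{\nu'}\,(\bar a_{\mathbf y}-\bar a_{\mathbf x}),$$
where $\nu'\sim\nu$ is the value of $\nu$ for the main sample. Let $J=\lceil\log\log N\rceil$. The statistic is built in three steps.

1. Let $\hat R$ be the correlation matrix of the pilot normal scores, and let $\hat\lambda$ be its smallest eigenvalue. A hat on another quantity means that $R$ is replaced by $\hat R$.

2. Identify the polynomial fields of degree at most $J$ with their coefficients in the basis $H_j(z_k)e_k$. The Gram matrix $B$ of this basis under (2.1) is block diagonal, with blocks $(\Omega_{kl}R_{kl}^j)_{k,l}+jI$ for $0\le j\le J$. Let $\hat U$ be the contrast of the vectors $\hat B^{-1/2}\{\hat\delta(H_je_k)(\hat z_i)\}_{j,k}$.

3. Put $T=1+\{2\log(2p)\}^{1/2}$ and $K=\lceil2T\max(\hat\lambda^{-1/2},T)\rceil$. The grid of level $r\ge0$ divides $[-T,T]$ into $2^rK$ equal cells. Let $Z_r$ be the space of polynomial fields of degree at most $J$ whose components vanish on this grid. Let $\Pi_r$ be the orthogonal projection onto $(\hat B^{1/2}Z_r)^\perp$, and set
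$$\hat W=\sum_{r\ge0}2^{-3r/4}\,\Pi_r .$$

The test $\mathcal T_1$ rejects when
$$\hat U^{\rm T}\hat W\hat U>\text{the upper }\alpha\text{ quantile of }\xi^{\rm T}\hat W\xi, \tag{2.2}$$
where $\xi$ is standard normal and $\hat W$ is held fixed. It accepts if $\hat R$ is singular. The term $|\Pi_r\hat U|^2$ is a Wald statistic for the equality of all marginal distribution functions on the grid of level $r$. The test uses ranks only and requires no resampling.

### 2.3. Efficiency and optimality

**Theorem 1.** *For every nonsingular $R$, the test $\mathcal T_1$ has limiting size $\alpha$ on $\mathcal G_R$. If $R\succeq\lambda I$, then*
$$\operatorname{eff}(\mathcal T_1,\mathcal G_R)\ge c\,M(p,\lambda)^{-1/2}.$$

The next theorem applies to all rank tests, including randomized tests and tests designed for the true copula.

**Theorem 2.** *Let $p\ge2$ and $0<\lambda\le1/2$.*

*(a) There is a correlation matrix $R\succeq\lambda I$ such that every rank test $\mathcal T$ of asymptotic level $\alpha$ on $\mathcal G_R$ satisfies $\operatorname{eff}(\mathcal T,\mathcal G_R)\le C\lambda^{1/4}$.*

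*(b) If $\lambda\ge p^{-1/6}$, there is a correlation matrix $R\succeq\lambda I$ such that every such test satisfies $\operatorname{eff}(\mathcal T,\mathcal G_R)\le CM(p,\lambda)^{-1/2}$.*

Define the best possible Hodges–Lehmann bound by
$$e_p(\lambda)=\sup_{\mathcal T}\inf_{R\succeq\lambda I}\operatorname{eff}(\mathcal T,\mathcal G_R),$$
where the supremum is over rank tests of asymptotic level $\alpha$ on all these classes. Theorems 1 and 2 give our main result.

**Corollary 1.** *Let $p\ge2$ and $0<\lambda\le1/2$. If $\lambda\ge p^{-1/6}$, then*
$$e_p(\lambda)\asymp\{\log p+(\lambda^{-1}\log p)^{1/2}\}^{-1/2}.$$
*Otherwise, $c\lambda^{1/4}(\log p)^{-1/4}\le e_p(\lambda)\le C\lambda^{1/4}$.*

In particular, $e_2(\lambda)\asymp\lambda^{1/4}$, so there is no positive bound even for bivariate data. Also, $e_p(1/2)\asymp(\log p)^{-1/2}$, so excluding near-collinearity does not give a dimension-free bound.

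The stronger Chernoff–Savage property is lost under any Gaussian dependence, however weak.

**Theorem 3.** *Let $R$ be nonsingular. A rank test of asymptotic level $\alpha$ on $\mathcal G_R$ with $\operatorname{eff}(\mathcal T,\mathcal G_R)\ge1$ exists if and only if $R=I$.*

### 2.4. Arbitrary copulas

A polylogarithmic loss can also be guaranteed without a model for the copula. For $0<\lambda\le1$ and $\kappa\ge1$, let $\mathcal F(\lambda,\kappa)$ consist of the distributions that satisfy (C2) and the following two conditions.

(C3) $\operatorname{var}\{\sum_kg_k(x_k)\}\ge\lambda\sum_k\operatorname{var}g_k(x_k)$ for all square integrable $g_1,\dots,g_p$.

(C4) $E(x_k-Ex_k)^4\le\kappa\,(\operatorname{var}x_k)^2$ for all $k$.

Condition (C3) bounds the smallest additive principal component of Donnell, Buja and Stuetzle (1994). For a Gaussian copula it is equivalent to $R\succeq\lambda I$. It allows strong common factors.

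Let $h_I$ be the $L^2$-normalized Haar function of a dyadic interval $I\subset[0,1]$ of length $2^{-r}$, for $0\le r<J$. Let $\Gamma$ be the covariance matrix of the variables $h_I\{F_k(x_k)\}$, and let $\hat\Gamma$ be its estimate from the pilot ranks. Put
$$L=\lceil4\log_2(p^2\kappa/\lambda^3)\rceil,\qquad i(I)=1+\operatorname{dist}(I,\{0,1\})/|I|.$$
Let $D$ be the diagonal matrix whose entry at $(k,I)$ is $\lambda\, i(I)/L$ if $r<L$, and $2^{3r/4}$ if $r\ge L$. Let $Y$ be the vector of contrasts of the $h_I$ evaluated at the normalized ranks.

The test $\mathcal T_2$ is (2.2) with
$$\hat U=\hat\Gamma^{-1/2}Y,\qquad \hat W=\hat\Gamma^{1/2}(\hat\Gamma+D)^{-1}\hat\Gamma^{1/2},$$
and it accepts if $\hat\Gamma$ is singular. Its statistic $Y^{\rm T}(\hat\Gamma+D)^{-1}Y$ is a quadratic form in the differences of the marginal empirical distribution functions. This regularized discriminant form is that of Harchaoui, Bach and Moulines (2008); the penalty $D$ is chosen here to suit monotone functions.

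**Theorem 4.** *The test $\mathcal T_2$, which depends on $\lambda$ and $\kappa$, has limiting size $\alpha$ on $\mathcal F(\lambda,\kappa)$, and*
$$\operatorname{eff}\{\mathcal T_2,\mathcal F(\lambda,\kappa)\}\ge c\,\lambda^{1/2}\{\log(p\kappa/\lambda)\}^{-3/2}.$$

## 3. Comparison with Existing Tests

By a *Puri–Sen test* we mean the $\chi^2_p$ test formed from the $p$ coordinatewise linear rank statistics and their estimated covariance matrix. Its score function is nonconstant, nondecreasing, locally absolutely continuous and square integrable. The Wilcoxon and normal scores are examples.

By the *marginal Cramér–von Mises test* we mean the test based on $\nu\sum_k\int(\hat F_k-\hat G_k)^2\,d\hat P_k$, where $\hat P_k$ is the pooled empirical distribution of coordinate $k$. This is the plug-in form of the criterion of Qiu, Xu and Zhu (2021). We calibrate it by its limiting null distribution.

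**Proposition 1.** *Let $0<\lambda\le1/2$, and let all off-diagonal entries of $R$ equal $1-\lambda$. On $\mathcal G_R$, every Puri–Sen test has efficiency at most $C\lambda/p$, and the marginal Cramér–von Mises test has efficiency at most $C\lambda/p^{1/2}$. The same bounds hold on $\mathcal F(\lambda,\kappa)$ for $\kappa>3$.*

Table 1. Worst-case efficiency over Gaussian copulas with $R\succeq\lambda I$.

| Test | $p=2$, $\lambda\to0$ | $\lambda=1/2$, $p\to\infty$ |
|---|---|---|
| Puri–Sen | $O(\lambda)$ | $O(p^{-1})$ |
| Marginal Cramér–von Mises | $O(\lambda)$ | $O(p^{-1/2})$ |
| $\mathcal T_1$, and the best possible | $\asymp\lambda^{1/4}$ | $\asymp(\log p)^{-1/2}$ |

## 4. Conclusion

Under dependence, coordinatewise ranking has an unavoidable cost. Over Gaussian copulas with eigenvalues bounded away from zero, this cost grows only like $(\log p)^{1/2}$, whereas the tests in Section 3 lose a power of $p$.

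These are Pitman results. The constants are uniform in $p$, but the sample sizes diverge first, and we make no claim about $\mathcal T_1$ or $\mathcal T_2$ when $p$ exceeds $N$. We have not optimized the constants or studied finite-sample performance. The least favorable marginals have fine ripples or near-gaps in their tails, so shape restrictions may permit better bounds. Two questions remain open: the factor $(\log p)^{1/4}$ in Corollary 1 when $\lambda<p^{-1/6}$, and the exact order over $\mathcal F(\lambda,\kappa)$.

## Supplementary Material

### Appendix A. Preliminaries

Under (C2), the location model is differentiable in quadratic mean with score $S=-\theta^{\rm T}\nabla\log f$. It is therefore locally asymptotically normal, and the local alternatives are contiguous (van der Vaart (1998, Lemma 7.6 and Theorem 7.2)). Integration by parts gives, for bounded Lipschitz $g$,
$$E\{Sg(x_k)\}=\theta_kE g'(x_k). \tag{A.1}$$

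For $F\in\mathcal G_R$, the density $f$ is the $N(0,R)$ density at $z$ divided by $\prod_kq_k'(z_k)$. Differentiation gives $S=\delta(v)$.

To see that $v$ is a field, note that the marginal score $zv_k-v_k'$ is centered and square integrable. Since $zH_j-H_j'=(j+1)^{1/2}H_{j+1}$, it equals $z\tilde v-\tilde v'$ for some $\tilde v$ with $E(\tilde v^2+\tilde v'^2)<\infty$. Then $(v_k-\tilde v)\phi$ is constant. The constant is zero, because $v_k\phi=\theta_kF_k'\circ q_k$ vanishes at infinity and $\tilde v\phi$ is integrable.

Conversely, (C2) holds if each $q_k$ is smooth and $q_k'$, $1/q_k'$ and $q_k''$ are bounded. All marginals constructed below are of this kind.

**Lemma 1.** *Let $\psi_N:\mathbb R^p\to\mathbb R^d$, where $d$ and $\sup|\psi_N|$ are at most $N^{o(1)}$. Suppose that under $F$ the mean and covariance of $\psi_N$ are within $O(1/N)$ of $0$ and $I$. Suppose that under $H_0$,*
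$$\hat U-\mathcal C(\psi_N)=O_P(N^{-\epsilon})\quad\text{for some }\epsilon>0, \tag{A.2}$$
*and that $\hat W$ is a nonzero, nonnegative definite function of the pilot sample. Then the test (2.2) has limiting size $\alpha$. Moreover, there is $C_0=C_0(\alpha,\beta)$ such that the lower limit of its power is at least $\beta$ whenever*
$$P(b^{\rm T}\hat Wb\ge C_0\|\hat W\|_F)\to1,\qquad b=E(\psi_NS).$$

*Proof.* Let $g$ be the density of $G$. We have
$$\int\psi_N(g-f)=2\int\psi_N\sqrt f(\sqrt g-\sqrt f)+\int\psi_N(\sqrt g-\sqrt f)^2 .$$
By differentiability in quadratic mean and Bessel's inequality, the first term is $\nu^{-1/2}\{b+o(1)\}$ in Euclidean norm. The second is $O(N^{-1+o(1)})$. Also, $\int|g-f|=O(N^{-1/2})$. Hence $\mathcal C(\psi_N)$ has mean $b+o(1)$ and covariance $I+O(N^{-1/2+o(1)})$. It is independent of $\hat W$.

We use two facts about convex subsets of $\mathbb R^d$. If independent centered vectors $X_i$ have total covariance $I$, the normal approximation to their sum has error at most $Cd^{1/4}\sum E|X_i|^3$ on these sets (Bentkus (2005)). The standard normal measure of the $t$-neighborhood of the boundary of such a set is at most $Cd^{1/4}t$ (Ball (1993)).

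The acceptance region and its inner and outer parallel sets are convex. Relation (A.2) persists under the alternative by contiguity. So the rejection probability differs by $o(1)$ from that obtained with $\xi+b$ in place of $\hat U$. Taking $\theta=0$ gives the size.

Given $\hat W$, Chebyshev's inequality bounds the critical value by $\operatorname{tr}\hat W+(2/\alpha)^{1/2}\|\hat W\|_F$. The form $(\xi+b)^{\rm T}\hat W(\xi+b)$ has mean $\operatorname{tr}\hat W+b^{\rm T}\hat Wb$, and variance at most $2\|\hat W\|_F^2+4\|\hat W\|_F\,b^{\rm T}\hat Wb$. A second use of Chebyshev's inequality completes the proof. ∎

**Verification of the hypotheses of Lemma 1.** For $\mathcal T_1$, take
$$\psi_N=B^{-1/2}\{\delta(H_je_k)(z)\}_{j,k}\,\mathbf 1(\|z\|_\infty\le\log N).$$
We have $B\succeq I/p$. On the indicated cube, these polynomials and their gradients are bounded by $\{O(J\log N)\}^{J+2}=N^{o(1)}$. Their untruncated fourth moments are also $N^{o(1)}$. Thus the truncation changes their first two moments by less than any power of $1/N$, and with probability tending to one it affects no observation. For $\mathcal T_2$, take $\psi_N=\Gamma^{-1/2}[h_I\{F_k(x_k)\}]_{k,I}$, where $\Gamma\succeq\lambda I$ by (C3).

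With probability tending to one, all normalized ranks in the main sample are within $N^{-1/3}$ of the values $F_k(x_{ik})$. For values in $[N^{-1/6},1-N^{-1/6}]$, this gives $|\hat z_{ik}-z_{ik}|=O(N^{-1/6})$. The other values form a fraction $O_P(N^{-1/6})$. Hence the average of $|\hat z_i-z_i|^2$ is $O_P(N^{-1/7})$. Similarly, only a fraction $O_P(N^{-1/3+o(1)})$ of the values lie within $N^{-1/3}$ of a jump of one of the Haar functions.

The same estimates for the pilot sample show that $\hat R-R$, $\hat B-B$ and $\hat\Gamma-\Gamma$ are $O_P(N^{-\epsilon})$ for some $\epsilon>0$. Consequently, if $a_i$ is the difference between the estimated feature vector and $\psi_N$ at observation $i$, the average of $|a_i|^2$ is $O_P(N^{-\epsilon})$, possibly with a smaller $\epsilon$.

Under $H_0$, given the pilot sample and the unordered main sample, the labels are uniformly random. The conditional mean of $|\mathcal C(a)|^2$ is then at most twice the average of $|a_i|^2$. This proves (A.2) for both tests.

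The next lemma adapts the mixture method of minimax testing (Ingster and Suslina (2003)). The point is that a rank test has the same null distribution for all marginals, so we may mix over them.

**Lemma 2.** *Let $(F,\theta)$ be drawn at random with $F\in\mathcal G_R$, $\Delta\ge D_0$ and $\|v\|$ bounded. Let $\tilde v$ be an independent copy of the field $v$. If*
$$E\exp\langle v,\tilde v\rangle\le1+(\beta-\alpha)^2,$$
*then every rank test of asymptotic level $\alpha$ on $\mathcal G_R$ satisfies $\Delta(\mathcal T,\mathcal G_R)\ge D_0$.*

*Proof.* Replace the prior by the empirical distribution of a suitable large sample from it. We may then assume that it has finite support and that $E\exp\langle v,\tilde v\rangle\le1+2(\beta-\alpha)^2$.

Ranks are unchanged by a common translation. We may therefore shift the first sample by $-(n/N)\theta/\sqrt\nu$ and the second by $(m/N)\theta/\sqrt\nu$. We may also apply $q_k^{-1}$ to coordinate $k$ of all observations. All null distributions then become $N(0,R)$.

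By local asymptotic normality, the likelihood ratios converge jointly to $\exp(X_v-\|v\|^2/2)$, where $X$ is a centered Gaussian process with covariance $\langle v,\tilde v\rangle$. These ratios and their limits have mean one, so they are uniformly integrable. The total variation distance between the null and the mixture therefore has a limit of at most
$$\tfrac12\{E\exp\langle v,\tilde v\rangle-1\}^{1/2}<\beta-\alpha .$$
Hence the lower limit of the power is less than $\beta$ at some support point. ∎

### Appendix B. Proof of Theorem 1

The main step is a finite-resolution form of the Cramér–Rao inequality. It rests on the monotonicity of the $q_k$ and on the pointwise identity $v_kq_k'=\theta_k$.

Since $M$ decreases in $\lambda$, we may take $\lambda$ to be the smallest eigenvalue of $R$. Let $\theta\ne0$, and put
$$a=\Sigma^{-1}\theta,\qquad g_k=a_k(q_k-Eq_k),\qquad g=\sum_kg_k(z_k).$$
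Then $Eg^2=a^{\rm T}\theta=\Delta$. Define a cutoff and a linear functional on fields by
$$w(z)=\min\{1,(T-\|z\|_\infty)_+\},\qquad \Lambda(u)=E\Big(w\sum_ku_kg_k'\Big).$$
The union bound gives $Ew\ge1-p\exp\{-(T-1)^2/2\}=1/2$. Since $v_kg_k'=a_k\theta_k$,
$$\Lambda(v)=\Delta\,Ew\ge\Delta/2. \tag{B.1}$$

**Lemma 3.** *Suppose that the cells of level zero have length $\ell\le\min\{(2\lambda)^{1/2},1/T\}$. Every field $u$ satisfies*
$$|\Lambda(u)|\le2\Delta^{1/2}\|u\|. \tag{B.2}$$
*If all components of $u$ vanish on the grid of level $r$, then*
$$|\Lambda(u)|\le C2^{-r/2}\Delta^{1/2}\|u\|. \tag{B.3}$$

*Proof.* Integration by parts gives $\Lambda(u)=E[g\{w\delta(u)-u^{\rm T}\nabla w\}]$. Almost everywhere, $\nabla w$ is zero or $\pm e_k$ for some $k$. Hence
$$(u^{\rm T}\nabla w)^2\le(u^{\rm T}\Omega u)(\nabla w^{\rm T}R\nabla w)\le u^{\rm T}\Omega u .$$
Now (B.2) follows from (2.1) and the Cauchy–Schwarz inequality.

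For a cell $I$ of level zero, let $\phi_I=\sup_I\phi$, and let $g_k[I]$ be the absolute increment of $g_k$ over $I$. We claim that
$$\sum_k\sum_I\ell\phi_I\,g_k[I]^2\le C\Delta. \tag{B.4}$$
Write $z=y+\lambda^{1/2}\xi$, where $y\sim N(0,R-\lambda I)$ is independent of $\xi\sim N(0,I)$. The coordinates of $z$ are independent given $y$. Let $(X,X')$ be standard bivariate normal with correlation $1-\lambda$. Since each $g_k$ is monotone,
$$\Delta\ge E\operatorname{var}(g\mid y)=\frac12\sum_kE\{g_k(X)-g_k(X')\}^2\ge\sum_k\sum_Ig_k[I]^2\,P(X\le\inf I,\ X'\ge\sup I).$$

Let $I=[t,t+\ell]$. By reflection we may assume that $t+\ell\ge0$. Since $\ell\le1/T$, the event $X'\in[t+\ell,t+2\ell]$ has probability at least $c\ell\phi_I$. On this event, the conditional law of $X$ is normal with mean at most $t+2\ell$ and variance at least $\lambda$. So $X\le t$ has conditional probability at least $\Phi(-2\sqrt2)$. This proves (B.4).

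If $u_k$ vanishes on the grid of level $r$, then $\sup_Iu_k^2\le2^{-r}\ell\int_Iu_k'^2$. Therefore
$$|\Lambda(u)|\le\sum_{k,I}\phi_I\,g_k[I]\sup_I|u_k|\le2^{-r/2}\Big(\sum_{k,I}\ell\phi_Ig_k[I]^2\Big)^{1/2}\Big(\sum_{k,I}\phi_I\int_Iu_k'^2\Big)^{1/2}.$$
On each cell, $\phi_I\le e\phi$. The last sum is thus at most $e\|u\|^2$ by (2.1), and (B.3) follows. ∎

We now prove the theorem. The size follows from Lemma 1. With probability tending to one, $\lambda/2\le\hat\lambda\le2\lambda$ and $\hat B\succeq B/2$. On this event, Lemma 3 applies and $K\le CM$.

Let $u$ be the Hermite truncation of $v$ at degree $J$, so that $\|u-v\|\to0$. By (B.1) and (B.2), $\Lambda(u)\ge\Delta/3$ for large $N$.

Let $u^{(r)}$ be the orthogonal projection of $u$ on $Z_r$ under (2.1), and put $d_r=\|u-u^{(r)}\|$. The spaces $Z_r$ decrease and are eventually $\{0\}$. Thus
$$u=(u-u^{(0)})+\sum_{r\ge0}(u^{(r)}-u^{(r+1)}),$$
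where the $r$th summand lies in $Z_r$ and has norm at most $d_{r+1}$. Lemma 3 and the Cauchy–Schwarz inequality give
$$\Delta/3\le C\Delta^{1/2}\sum_r2^{-r/2}d_r\le C\Delta^{1/2}\Big(\sum_r2^{-3r/4}d_r^2\Big)^{1/2}.$$

Fields of different Hermite degrees are orthogonal under (2.1). So the vector in Lemma 1 is $b=B^{1/2}u+o(1)=\hat B^{1/2}u+o_P(1)$. Moreover,
$$|\Pi_r\hat B^{1/2}u|^2=\min_{\tilde u\in Z_r}(u-\tilde u)^{\rm T}\hat B(u-\tilde u)\ge d_r^2/2 .$$
The operator norm of $\hat W$ is bounded, so $b^{\rm T}\hat Wb\ge c\Delta-o_P(1)$.

Finally, $\Pi_r$ has rank at most $p(2^rK+1)$, which gives
$$\|\hat W\|_F\le\sum_r2^{-3r/4}(2^{r+1}pK)^{1/2}\le C(pM)^{1/2}.$$
By Lemma 1, $\Delta(\mathcal T_1,\mathcal G_R)\le C(pM)^{1/2}$. Since $\Delta_p\asymp p^{1/2}$, the theorem follows. ∎

### Appendix C. Proof of Theorem 2(a)

We repeatedly use the inequality $\Delta\ge(a^{\rm T}\theta)^2/\operatorname{var}(a^{\rm T}x)$. We also use the fact that both $\Delta$ and $\langle v,\tilde v\rangle$ add over independent blocks of coordinates. Coordinates not assigned to a block are independent, standard normal and unshifted.

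Fix a smooth function $\chi\ne0$, supported in $(0,1)$, with $|\chi|\le1/2$ and $\chi(1-t)=-\chi(t)$. By symmetry and Jensen's inequality,
$$\mu=\int_0^1\frac{dt}{1+\chi(t)}=\int_0^1\frac{dt}{1-\chi(t)}>1 .$$
For $\eta>0$ and signs $\omega_i$, $i\in\mathbb Z$, define
$$h(t)=\sum_i\omega_i\chi(t/\eta-i),\qquad q(t)=\int_0^t\frac{dt'}{\mu\{1+h(t')\}}. \tag{C.1}$$
Then $q(i\eta)=i\eta$ for every $i$, so that $|q(t)-t|\le\eta$.

Let $R$ consist of $\lfloor p/2\rfloor$ independent pairs with correlation $1-\lambda$, and take $\eta=\lambda^{1/2}$. Independently in each pair, draw independent uniform signs $\sigma$ and $\omega_i$, and put
$$(x_1,x_2)=(z_1,q(z_2)),\qquad\theta=\sigma\tau(1,1/\mu).$$
The field is $v=\sigma\tau(1,1+h)$. Since $\operatorname{var}(x_1-x_2)\le9\lambda$, each pair contributes at least $c\tau^2/\lambda$ to $\Delta$.

Within a pair, $\Omega\mathbf 1=\mathbf 1/(2-\lambda)$ and $\Omega_{22}\le1/\lambda$. By (2.1), the pair contributes
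$$\sigma\tilde\sigma\tau^2\Big(A+\sum_i\omega_i\tilde\omega_ic_i\Big)$$
to $\langle v,\tilde v\rangle$, where $|A|\le3$ and $0\le c_i\le C\lambda^{-1}P\{i\eta<z_2<(i+1)\eta\}$. In particular, $\sum c_i^2\le C\lambda^{-3/2}$.

Average over $\sigma\tilde\sigma$, and use $\cosh(x+y)\le(\cosh2x+\cosh2y)/2$ and $\cosh x\le\exp(x^2/2)$. Multiplying over the pairs gives
$$E\exp\langle v,\tilde v\rangle\le\exp(Cp\tau^4\lambda^{-3/2}).$$
Choose $\tau^4=c\lambda^{3/2}/p$, with $c$ small enough for Lemma 2 to apply. We obtain $\Delta(\mathcal T,\mathcal G_R)\ge cp^{1/2}\lambda^{-1/4}$. ∎

### Appendix D. Proof of Theorem 2(b)

For bounded $p$ we have $M\asymp\lambda^{-1/2}$, and part (a) applies. So assume that $p$ exceeds a large absolute constant. The construction places the shift along a common factor, where it is hard to detect. Gaps in the marginals, at an unknown quantile, then let Hotelling's test separate the shift from the factor.

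**Step 1: the copula.** Put
$$s=2\lfloor p^{0.9}\rfloor,\qquad\rho=s^{-1/3}\le1/3,\qquad r_0=1-3\lambda/2,\qquad\eta^2=1-r_0^2\in[\lambda,3\lambda].$$
Use $\lfloor p/(2s)\rfloor$ independent blocks. Each has the $2s$ latent coordinates $y_k$ and $z_k=r_0y_k+\eta y_k'$, $1\le k\le s$. Here $y\sim N(0,I)$ and $y'\sim N\{0,(1-\rho)I+\rho\mathbf 1\mathbf 1^{\rm T}\}$ are independent. The smallest eigenvalue is at least $(1-\rho)(1-r_0)\ge\lambda$.

The part of $\Omega$ indexed by the $z_k$ of one block is $\Omega_z=\eta^{-2}\operatorname{cov}(y')^{-1}$. It has equal diagonal entries and equal off-diagonal entries, with
$$\Omega_{11}\le2\eta^{-2},\qquad|\Omega_{12}|\le2\eta^{-2}s^{-1},\qquad\mathbf 1^{\rm T}\Omega_z\mathbf 1\le\eta^{-2}\rho^{-1}. \tag{D.1}$$

Let $T_0=(\log p)^{1/2}/5$ and $\ell=\min(\eta,1/T_0)$. Choose $K_0=\lfloor T_0/(2\ell)\rfloor\asymp M$ disjoint open cells $I\subset[T_0/2,T_0]$ of length $\ell$. Put $\gamma_I=\int_I\phi$ and $\gamma=\min_I\gamma_I$. On $I$ we have $\ell\phi\asymp\gamma_I$. Since $\ell\ge p^{-1/12}$ and $\exp(T_0^2)=p^{0.04}$, for large $p$,
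$$K_0\gamma^{-2}\le CT_0\,p^{0.29}\le s^{1/3},\qquad sK_0\le p. \tag{D.2}$$

**Step 2: the marginals.** For each cell, take an even smooth function supported on $I\cup(-I)$, with values in $[0,1]$, equal to one on the middle third of $I$, and with derivative at most $C/\ell$ in absolute value. Multiply it by a constant in $(0,1)$ to obtain a function $\chi_I$ such that
$$\int_I\frac{\chi_I}{1-\chi_I}=\eta\gamma_I^{-1/2}. \tag{D.3}$$
This is possible because the integral increases continuously from zero to infinity with the constant. Define the odd functions $q_\pm(t)=\int_0^t(1\mp\chi_I)^{-1}$.

Independently in each block, draw a uniform cell $I$ and independent uniform signs $\sigma,\omega_1,\omega_3,\dots,\omega_{s-1}$. Set $\omega_{2i}=-\omega_{2i-1}$. The observed coordinates are
$$x_k=q_{\omega_k}(z_k),\qquad x_k^*=E(x_k\mid y_k).$$
Since $r_0>0$, each $x_k^*$ is a smooth increasing function of $y_k$ of the kind described in Appendix A.

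Leave the $x_k^*$ unshifted, and shift every $x_k$ by $\sigma\tau_I$, where $\tau_I^2=\varepsilon\ell^2/\gamma_I$ and $\varepsilon$ is chosen below. The field is zero in the $y$ coordinates, and equals $\sigma\tau_I\{1-\omega_k\chi_I(z_k)\}$ in coordinate $z_k$.

**Step 3: a lower bound for $\Delta$.** Fix the draw, and let $\zeta_k=x_k-x_k^*$. We first show that
$$\operatorname{var}\zeta_k\le C\eta^2. \tag{D.4}$$
For $t\in I$, we have $E\operatorname{var}\{\mathbf 1(z_k>t)\mid y_k\}=P(X>t\ge X')$, where $(X,X')$ is standard bivariate normal with correlation $1-\eta^2$. Differentiating in the correlation gives
$$P(X>t\ge X')=\int_{1-\eta^2}^1\frac{\exp\{-t^2/(1+r)\}}{2\pi(1-r^2)^{1/2}}\,dr\le C\eta\phi(t).$$
The same probability is at most $\phi(t)/t\le2\phi(t)/T_0$. It is therefore at most $C\gamma_I$. Now
$$q_\pm(z)-z=\int_I\{q_\pm'(t)-1\}\{\mathbf 1(z>t)-\mathbf 1(z<-t)\}\,dt,$$
and $\int_I|q_\pm'-1|\le\eta\gamma_I^{-1/2}$ by (D.3). Since $\operatorname{var}(z_k\mid y_k)=\eta^2$, Minkowski's inequality yields (D.4).

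Let $A_\pm=Eq_\pm'(z_1)$. Then $1/2\le A_-\le1$, and (D.3) gives
$$A_+-1\asymp\eta\gamma_I^{1/2}/\ell .$$
This quantity is bounded, because its square is at most $C\max(\eta,T_0)\phi(T_0/2)$.

Let $c_{kj}$ be the Hermite coefficients of $q_{\omega_k}$. We have $c_{k1}=A_{\omega_k}$, and $c_{k2}=0$ by oddness. For $k\ne l$, the variable $y_k$ is independent of $(y_l,z_l)$, so
$$\operatorname{cov}(\zeta_k,\zeta_l)=\operatorname{cov}(x_k,x_l)=\sum_{j\ge1}c_{kj}c_{lj}(\eta^2\rho)^j .$$
Also, $\sum_{j\ge1}c_{kj}^2\eta^{2j}=\operatorname{var}E(\zeta_k\mid y_k')\le C\eta^2$. The terms with $j\ge3$ therefore sum to at most $C\rho^3\eta^2$ in absolute value.

Take $a_k=-\omega_k/A_{\omega_k}$, so that $\sum_k a_kc_{k1}=0$. The terms with $j=1$ and $k\neq l$ then make a nonpositive contribution to the variance of $\sum_k a_k\zeta_k$. Hence
$$\operatorname{var}\Big(\sum_ka_k\zeta_k\Big)\le C\eta^2(s+s^2\rho^3)\le Cs\eta^2 .$$
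The shift of this linear combination has absolute value
$$\tau_I\,\frac s2\Big(\frac1{A_-}-\frac1{A_+}\Big)\ge cs\eta\,\varepsilon^{1/2}.$$
Each block thus contributes at least $cs\varepsilon$, and $\Delta\ge cp\varepsilon$.

**Step 4: the mixture.** Consider two independent draws for one block. Since $\sum_k\omega_k=\sum_k\tilde\omega_k=0$, formula (2.1) shows that the block contributes
$$\sigma\tilde\sigma\{V_0+(\omega^{\rm T}\tilde\omega)V_1\}$$
to $\langle v,\tilde v\rangle$. Here $V_0=\tau_I\tau_{\tilde I}\mathbf 1^{\rm T}\Omega_z\mathbf 1$, and
$$V_1=\tau_I\tau_{\tilde I}\big[\Omega_{11}E(\chi_I\chi_{\tilde I})+E(\chi_I'\chi_{\tilde I}')-\Omega_{12}E\{\chi_I(z_1)\chi_{\tilde I}(z_2)\}\big].$$
By (D.1), $\ell\le\eta$ and the Cauchy–Schwarz inequality,
$$V_0\le\frac{\varepsilon}{\rho\gamma},\qquad|V_1|\le C\varepsilon\ \text{ if }I=\tilde I,\qquad|V_1|\le C\varepsilon/s\ \text{ if }I\ne\tilde I.$$

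The variable $\sigma\tilde\sigma\,\omega^{\rm T}\tilde\omega$ is twice a sum of $s/2$ independent uniform signs, and is independent of $\sigma\tilde\sigma$. The two cells coincide with probability $1/K_0$. If $s\varepsilon^2\le1$, the exponential moment for one block is therefore at most
$$\exp\Big(\frac{\varepsilon^2}{2\rho^2\gamma^2}\Big)\Big\{\exp(C\varepsilon^2/s)+\frac{\exp(Cs\varepsilon^2)-1}{K_0}\Big\}\le\exp(Cs\varepsilon^2/K_0).$$
The last step uses $\rho^{-2}\gamma^{-2}\le s/K_0$, which follows from (D.2).

Choose $\varepsilon^2=cK_0/p$ with $c$ small. Then $s\varepsilon^2\le1$ by (D.2), and multiplying over the blocks verifies the condition of Lemma 2. By Step 3,
$$\Delta(\mathcal T,\mathcal G_R)\ge c(pK_0)^{1/2}\ge c(pM)^{1/2}. \qquad∎$$

### Appendix E. Proof of Theorem 3

If $R=I$, the normal scores test has noncentrality $\sum_k(Ev_k)^2$. This is at least $\Delta$, since $E(1/q_k')\ge1/Eq_k'\ge(\operatorname{var}x_k)^{-1/2}$. This is the Chernoff–Savage inequality.

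Now let $R_{12}\ne0$, and suppose that $\operatorname{eff}(\mathcal T,\mathcal G_R)\ge1$. Take standard normal marginals, and split the shift between the samples as in Lemma 2. The likelihood ratio is exactly
$$\exp(\theta^{\rm T}\Omega V-\theta^{\rm T}\Omega\theta/2),\qquad V=\sqrt\nu(\bar z_{\mathbf y}-\bar z_{\mathbf x}).$$
The power functions are therefore equicontinuous in $\theta$, and their lower limit is at least $\beta$ on the ellipsoid $\theta^{\rm T}\Omega\theta=\Delta_p$.

Average over this ellipsoid, with $\Omega^{1/2}\theta$ uniform on a sphere. The mixture likelihood ratio is $\Psi(V^{\rm T}\Omega V)$ for a strictly increasing function $\Psi$. Let $\mathcal T^*$ be the level $\alpha$ chi-square test based on $V^{\rm T}\Omega V$, with critical value $t_\alpha$. By Fatou's lemma and the level condition,
$$E_0\big[(\mathcal T^*-\mathcal T)\{\Psi(V^{\rm T}\Omega V)-\Psi(t_\alpha)\}\big]\le o(1).$$
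The integrand is nonnegative, and $V^{\rm T}\Omega V$ has a fixed continuous null distribution. Hence $E_0|\mathcal T-\mathcal T^*|\to0$.

By contiguity and Le Cam's third lemma, $\mathcal T$ then has, for any marginals, the limiting power of the chi-square test with noncentrality $(Ev)^{\rm T}\Omega(Ev)$.

Transform the second coordinate by (C.1), with all $\omega_i=1$, and keep the others normal. Put $\theta_2=\tau R_{12}/\mu$, and $\theta_k=\tau R_{1k}$ for $k\ne2$. As $\eta\to0$, we have $Ev\to\tau Re_1$ and $\Sigma\to R$. So the noncentrality tends to $\tau^2$, while $\Delta\to\theta^{\rm T}\Omega\theta$.

By the Cauchy–Schwarz inequality, $\theta^{\rm T}\Omega\theta>\theta_1^2=\tau^2$, because $\theta$ is not proportional to $Re_1$. Choose $\tau$ such that $\tau^2<\Delta_p<\theta^{\rm T}\Omega\theta$. For small $\eta$, the limiting power is below $\beta$ although $\Delta>\Delta_p$. This is a contradiction. ∎

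### Appendix F. Proof of Theorem 4

The size follows from Lemma 1. Let $W$ be defined as $\hat W$, with $\Gamma$ in place of $\hat\Gamma$. By Appendix A, $\|\hat W-W\|_F=o_P(1)$. It suffices to show that, for large $N$,
$$\|W\|_F^2\le CpL^3/\lambda,\qquad b^{\rm T}Wb\ge c\Delta. \tag{F.1}$$

**The first inequality.** Write $\Gamma^{1/2}D^{-1}\Gamma^{1/2}=A_1+A_2$, by splitting $D^{-1}$ into the levels $r<L$ and $r\ge L$. The matrix $\Gamma$ has unit diagonal and operator norm at most $p$. Also, $\sum_I1/i(I)\le2(1+r)$ on level $r$. Therefore
$$\operatorname{tr}A_1\le CpL^3/\lambda,\qquad\|A_2\|_F^2\le p^3\sum_{r\ge L}2^{-r/2}\le Cp .$$
The eigenvalues of $W$ are $t/(1+t)$, where $t$ runs over the eigenvalues of $A_1+A_2$. By the Hoffman–Wielandt inequality, the ordered eigenvalues of $A_1+A_2$ and of $A_1$ differ by at most $\|A_2\|_F$ in Euclidean norm. Hence $\|W\|_F^2\le2\operatorname{tr}A_1+2\|A_2\|_F^2$, as required.

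**The second inequality.** Let $a=\Sigma^{-1}\theta$ and $g_k(t)=a_k\{F_k^{-1}(t)-Ex_k\}$ for $0<t<1$. By (C3), $\sum_k\|g_k\|_2^2\le\Delta/\lambda$.

Put $t_0=\lambda^2/(p^2\kappa)\le1/4$. Let $\bar g_k$ equal $g_k$ on $[t_0,1-t_0]$, extended continuously by constants. Monotonicity gives $\sup|\bar g_k|\le t_0^{-1/j}\|g_k\|_j$ for $j=2,4$. By Hölder's inequality and (C4),
$$\|g_k-\bar g_k\|_2\le Ct_0^{1/4}\|g_k\|_4\le C(\lambda/p)^{1/2}\|g_k\|_2 .$$
Consequently, $\bar g=\sum_k\bar g_k\{F_k(x_k)\}$ has variance at most $C\Delta$. By (A.1),
$$E(S\bar g)=(1-2t_0)\Delta\ge\Delta/2 .$$

Let $\mathbf c=(c_{kI})$ be the Haar coefficients of the $\bar g_k$ on the levels $r<J$. They satisfy $c_{kI}^2\le|I|\,\bar g_k[I]^2$, with the increment notation of Appendix B.

Consider one level $r$. An interval with $i(I)\ge2$ lies in some $[2^{-j-1},2^{-j}]$ with $j\ge1$, or in its mirror image, and then $i(I)|I|\le2^{-j}$. Intervals with $i(I)=1$ are handled by Bessel's inequality. By monotonicity,
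$$\sum_{|I|=2^{-r}}i(I)c_{kI}^2\le\|\bar g_k\|_2^2+C\sum_{j\ge1}2^{-j}\{\bar g_k(2^{-j})^2+\bar g_k(1-2^{-j})^2\}\le C\|g_k\|_2^2 .$$
The last step holds because $|\bar g_k|\ge|\bar g_k(2^{-j})|$ on one of the intervals $[2^{-j-1},2^{-j}]$ and $[2^{-j},2^{-j+1}]$, and similarly near one.

We also have $\sum_{|I|=2^{-r}}c_{kI}^2\le C2^{-r}t_0^{-1}\|g_k\|_2^2$. Use the first of these two bounds for $r<L$ and the second for $r\ge L$. Since $2^{-L/4}\le\lambda t_0$,
$$\mathbf c^{\rm T}D\mathbf c\le C\lambda\sum_k\|g_k\|_2^2\le C\Delta .$$

Finally, the Cauchy–Schwarz inequality gives
$$b^{\rm T}Wb\ge\frac{(\mathbf c^{\rm T}\Gamma^{1/2}b)^2}{\mathbf c^{\rm T}\Gamma\mathbf c+\mathbf c^{\rm T}D\mathbf c}.$$
As $J\to\infty$, we have $\mathbf c^{\rm T}\Gamma^{1/2}b\to E(S\bar g)$ and $\mathbf c^{\rm T}\Gamma\mathbf c\to\operatorname{var}\bar g$. This proves (F.1). By Lemma 1, $\Delta\{\mathcal T_2,\mathcal F(\lambda,\kappa)\}\le C(pL^3/\lambda)^{1/2}$. ∎

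### Appendix G. Proof of Proposition 1

Transform $\lfloor p/2\rfloor$ coordinates by (C.1), with all $\omega_i=1$, and shift them by $\tau/\mu$. Keep the other coordinates normal, and shift them by $\tau$. Each $v_k$ is then $\tau$ or $\tau(1+h)$.

As $\eta\to0$, all kurtoses tend to three and $\Sigma\to R$. The matrix $\Omega$ has eigenvalue $1/\lambda$ on $\mathbf 1^\perp$, so $\Delta\ge cp\tau^2/\lambda$ for small $\eta$. Condition (C3) follows by conditioning on $y$, as in the proof of Lemma 3. Thus, for small $\eta$, these distributions belong to both classes in the proposition.

**Puri–Sen tests.** Let $a$ be the score function composed with $\Phi$. The limiting noncentrality is $b^{\rm T}\Gamma_a^{-1}b$, where $\Gamma_a$ is the covariance matrix of the $a(z_k)$ and
$$b_k=E\{Sa(z_k)\}=E(v_ka')$$
(Puri and Sen (1971)). Since $a'\phi$ is integrable, the Riemann–Lebesgue lemma shows that, as $\eta\to0$, the vector $b$ converges to its value for the constant field $\tau\mathbf 1$. For that field, Bessel's inequality bounds the noncentrality by $\tau^2\mathbf 1^{\rm T}\Omega\mathbf 1\le2\tau^2$. With $\tau^2=\Delta_p/3$ and $\eta$ small, the limiting power is below $\beta$, while $\Delta\ge cp\Delta_p/\lambda$.

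**The marginal Cramér–von Mises test.** The statistic divided by $p$ converges to $p^{-1}\sum_k\|\mathbb B_k+V_k\|_2^2$. Here the $\mathbb B_k$ are jointly Gaussian Brownian bridges, and $V_k\circ\Phi=v_k\phi$, so that $|V_k|\le\tau$.

Let $X$ be the null limit. Since $EX=1/6$, its critical value $x_\alpha$ is at most $1/(6\alpha)$. Moreover, $X$ is a weighted sum of independent $\chi^2_1$ variables whose largest weight is at least $\operatorname{var}\{p^{-1}\sum_k\Phi(z_k)\}\ge c$. An interval of length $t$ therefore has probability at most $Ct^{1/2}$ under $X$.

By the triangle inequality, the limiting power for $\tau\le1$ is at most
$$\alpha+P(|X^{1/2}-x_\alpha^{1/2}|\le\tau)\le\alpha+C\tau^{1/2}.$$
This is below $\beta$ for a small constant $\tau$, while $\Delta\ge cp/\lambda$. ∎
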